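# Viscosity approximation at the critical step size in 2-uniformly smooth spaces: the Hilbert exception

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu and Song approximated a common solution of a fixed point problem for a strict pseudocontraction and a variational inequality for an inverse-strongly accretive mapping. They worked on a sunny nonexpansive retract of a uniformly convex and 2-uniformly smooth Banach space, and assumed that the viscosity parameters have bounded variation. We prove that this assumption can be deleted on their whole range of step sizes, computed from the least smoothness constant, if and only if the space is not a Hilbert space. Uniform convexity can be deleted at the same time, and the weight of their convex combination may vary freely in a compact subset of $(0,1)$. Two-dimensional examples show that neither step size range can then be enlarged, and that the convex combination cannot be replaced by a composition.

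**Keywords:** viscosity approximation; strict pseudocontraction; inverse-strongly accretive mapping; critical step size; Katznelson–Tzafriri theorem

## 1 Introduction

Let $E\neq\{0\}$ be a real smooth Banach space with normalized duality mapping $J$, and let $C\subset E$ be nonempty, closed and convex. Recall from [2] that $E$ is 2-uniformly smooth iff there is $K>0$ with

$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+2K^2\|y\|^2\quad\forall x,y\in E.\tag{1.1}$$

By the *best smooth constant* we mean the least such $K$. In a Hilbert space it is $1/\sqrt2$.

Recall that $A:C\to E$ is $\alpha$-inverse-strongly accretive, where $\alpha>0$, iff

$$\langle Ax-Ay,J(x-y)\rangle\ge\alpha\|Ax-Ay\|^2\quad\forall x,y\in C.$$

A mapping $S:C\to C$ is a $\lambda$-strict pseudocontraction, where $0<\lambda<1$, iff $I-S$ is $\lambda$-inverse-strongly accretive. We write $F(S)$ for its fixed point set and put $S_t=(1-t)I+tS$. The variational inequality of Aoyama, Iiduka and Takahashi [3] asks for $u\in C$ with

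$$\langle Au,J(v-u)\rangle\ge0\quad\forall v\in C.$$

Its solution set is denoted by $\mathrm{BVI}(C,A)$.

Let $Q_C$ be a sunny nonexpansive retraction of $E$ onto $C$, let $f:C\to C$ be a contraction, and let $\{e_n\}$ be bounded. Consider the iteration

$$x_{n+1}=\alpha_nf(x_n)+\beta_n\big[\mu_nS_{t_n}x_n+(1-\mu_n)Q_C(x_n-r_nAx_n)\big]+\gamma_nQ_Ce_n.\tag{1.2}$$

Extending [4, 5], Yu and Song [1] studied (1.2) in uniformly convex and 2-uniformly smooth spaces with constant parameters

$$\mu\in(0,1),\qquad t\in(0,\lambda/K^2],\qquad r\in(0,\alpha/K^2].\tag{1.3}$$

They proved strong convergence to a point of $F(S)\cap\mathrm{BVI}(C,A)$, assumed nonempty, when $\sum\gamma_n<\infty$ and

$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\tag{1.4}$$

$$\sum|\alpha_{n+1}-\alpha_n|<\infty.\tag{1.5}$$

The requirements $\alpha_n+\beta_n+\gamma_n=1$ and $S_t(C)\subset C$ are implicit in [1]. The second is automatic if $t\le1$ or $C=E$. We call the steps $\lambda/K^2$ and $\alpha/K^2$ *critical*.

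Conditions (1.4) go back to Halpern [6], and (1.5) to Wittmann [7]. For general nonexpansive mappings, (1.5) can be replaced by $\alpha_{n+1}/\alpha_n\to1$ [8], but Suzuki [9] showed that it cannot simply be omitted. It can be omitted for averaged mappings, by Chidume and Chidume [10] and Suzuki [11], and for strongly nonexpansive mappings, by Saejung [12].

For a single strict pseudocontraction, Song and Wang [13] omitted (1.5) under the restriction $\liminf t_n(\lambda-K^2t_n)>0$. The weak convergence theorem of Zhou [14] for the Mann iteration similarly requires $\sum t_n(\lambda-K^2t_n)=\infty$; see also [15]. Both restrictions exclude the constant critical step, where the decrease in distance supplied by (1.1) is zero.

In this paper, we show that the critical step is an obstacle only in Hilbert spaces. In every other 2-uniformly smooth space, the theorem of [1] holds with neither (1.5) nor uniform convexity (Theorems 3.1 and 3.2). For every $K>1/\sqrt2$ we then construct a uniformly convex plane which marks the limits of this improvement (Theorem 3.3). In that plane the critical mapping need not be strongly nonexpansive, so the results of [10–13] do not apply to it. Section 4 relaxes the step size restrictions of [13, 14] in non-Hilbert spaces, provided that $C$ is a nonexpansive retract or $E$ is uniformly convex.

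The proof extracts a linear contraction from the iteration and applies the theorem of Katznelson and Tzafriri [16]. Under uniform convexity, the linearization follows an idea of Edelstein [17] and Bruck [18]. Without it, we linearize on a quotient space, much as Figiel [19] did for isometric embeddings. The use of subsequences along which distances almost stop decreasing is in the spirit of Maingé [20].

## 2 Preliminaries

If $E$ is uniformly smooth, then $E$ is reflexive, $E^*$ is uniformly convex, and $J$ is uniformly continuous on bounded sets. A retraction $Q$ is *sunny* if $Q(Qx+s(x-Qx))=Qx$ whenever $s\ge0$ and the argument belongs to its domain. In a smooth space, a sunny nonexpansive retraction of a convex set onto a given subset is unique.

For a free ultrafilter $\mathcal U$ on $\mathbb N$, let $\tilde E$ be the ultrapower of $E$; see [21]. Its elements are classes $[x_k]$ of bounded sequences, normed by $\lim_{\mathcal U}\|x_k\|$. Finitely many terms of a representative may be left undefined. Uniform smoothness and uniform convexity pass to $\tilde E$. For uniformly smooth $E$ and finite sums,

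$$\langle[y_k],J[x_k]\rangle=\lim_{\mathcal U}\langle y_k,Jx_k\rangle,\qquad\Big\|\sum_iJ[x^i_k]\Big\|=\lim_{\mathcal U}\Big\|\sum_iJx^i_k\Big\|.$$

Bounded sequences in $C$ define a closed convex set $\tilde C$, and a Lipschitz mapping $T$ induces $\tilde T[x_k]=[Tx_k]$. This construction preserves nonexpansive mappings, nonexpansive retractions and inverse-strong accretivity with a given constant.

We need four known results.

**Lemma 2.1** [3] *Let $E$ satisfy (1.1), and let $A:C\to E$ be $\alpha$-inverse-strongly accretive. For $r>0$ and $x,y\in C$,*

$$\|(I-rA)x-(I-rA)y\|^2\le\|x-y\|^2-2r(\alpha-K^2r)\|Ax-Ay\|^2.$$

*If $Q_C$ is a sunny nonexpansive retraction of $E$ onto $C$, then $F(Q_C(I-rA))=\mathrm{BVI}(C,A)$.*

**Lemma 2.2** [22] *Let $E$ be uniformly smooth, and let $V:C\to C$ be nonexpansive with a fixed point. For $u\in C$, the solution of $z_s=su+(1-s)Vz_s$ converges to $Qu$ as $s\downarrow0$, where $Q$ is the sunny nonexpansive retraction of $C$ onto $F(V)$. Consequently, for bounded $\{y_k\}\subset C$,*

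$$\lim_{\mathcal U}\|y_k-Vy_k\|=0\quad\Longrightarrow\quad\lim_{\mathcal U}\langle u-Qu,J(y_k-Qu)\rangle\le0.$$

For the last assertion, pair the equation for $z_s-y_k$ with $J(z_s-y_k)$. This gives
$$s\langle u-z_s,J(y_k-z_s)\rangle\le\|Vy_k-y_k\|\,\|z_s-y_k\|.$$
Take the limit in $k$, and then let $s\downarrow0$.

**Lemma 2.3** [23] *Let $d_n,\varepsilon_n\ge0$ and $c_n\in[0,1]$ satisfy $d_{n+1}\le(1-c_n)d_n+\varepsilon_n$, $\sum c_n=\infty$ and $\sum\varepsilon_n<\infty$. Then $d_n\to0$.*

**Lemma 2.4** [24] *Let $W$ be a nonexpansive self-mapping of a bounded convex subset $D$ of a normed space. If $y_0\in D$ and $y_j=(1-a_j)y_{j-1}+a_jWy_{j-1}$ with $a_j\in(0,1)$, then*

$$\|y_n-Wy_n\|\le\operatorname{diam}(D)\Big(\pi\sum_{j=1}^na_j(1-a_j)\Big)^{-1/2}.$$

The next two lemmas contain the new part of the argument. The mapping $-I$ shows that both fail for $\nu=1/2$.

**Lemma 2.5** *Let $\Lambda$ be a linear operator on a real smooth Banach space $X$, with $\|\Lambda\|\le1$. If $I-\Lambda$ is $\nu$-inverse-strongly accretive for some $\nu>1/2$, then $\|\Lambda^n(I-\Lambda)\|\to0$.*

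*Proof* Put $B=I-\Lambda$. We have $\frac{d}{ds}\|e^{-sB}x\|^2\le-2\nu\|Be^{-sB}x\|^2$, and hence

$$\|e^{-B}x\|^2+2\nu\int_0^1\|Be^{-sB}x\|^2\,ds\le\|x\|^2.\tag{2.1}$$

Norm the complexification of $X$ by $\|z\|^2=\frac1\pi\int_0^{2\pi}\|\operatorname{Re}(e^{i\phi}z)\|^2d\phi$. Real operators keep their norms, and (2.1) remains valid by integration in $\phi$.

Let $1-\zeta$ be a spectral value of $\Lambda$ of modulus one, so that $\operatorname{Re}\zeta=|\zeta|^2/2$. It lies on the boundary of the spectrum. Thus there are unit vectors $z_k$ with $Bz_k-\zeta z_k\to0$. Inserting them in (2.1) gives

$$2\nu|\zeta|^2\int_0^1e^{-2s\operatorname{Re}\zeta}ds\le1-e^{-2\operatorname{Re}\zeta}=2\operatorname{Re}\zeta\int_0^1e^{-2s\operatorname{Re}\zeta}ds.$$

Hence $\nu|\zeta|^2\le|\zeta|^2/2$, and so $\zeta=0$. The Katznelson–Tzafriri theorem [16] states that $\|\Lambda^n(I-\Lambda)\|\to0$ for every linear contraction whose spectrum meets the unit circle at most at $1$. □

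**Lemma 2.6** *Let $E$ be uniformly smooth and $0\in C$. Assume that $E$ is uniformly convex or that $C$ is a nonexpansive retract of $E$. Let $T:C\to E$ be nonexpansive with $T0=0$, and let $I-T$ be $\nu$-inverse-strongly accretive for some $\nu>1/2$. Suppose that the points $x_i\in C$, $i\le0$, have the same norm $\rho$ and satisfy*

$$JTx_i=Jx_{i+1}\quad\forall i<0.\tag{2.2}$$

*Then $Jx_i=Jx_0$ and $Tx_i=x_i$ for all $i<0$.*

*Proof* Put $\xi_i=Jx_i$, and note that $\|Tx_i\|=\rho$ by (2.2). It suffices to prove $\xi_i=\xi_{i+1}$ for $i<0$, because then

$$\nu\|x_i-Tx_i\|^2\le\langle x_i-Tx_i,\xi_i\rangle=\rho^2-\rho^2=0.$$

In an ultrapower, define $y_i=[x_{i-k}]$ for all $i\in\mathbb Z$. These points have norm $\rho$ and satisfy $J\tilde Ty_i=Jy_{i+1}$.

*Case 1: $E$ is uniformly convex.* Here $J$ is injective, so $Tx_i=x_{i+1}$. For each $l\ge1$, the number $\|x_{i+l}-x_i\|$ is nonincreasing in $i$ and has a limit as $i\to-\infty$. Hence $\tilde T$ is isometric on $\Sigma=\{0\}\cup\{y_i:i\in\mathbb Z\}$.

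We claim that $\tilde T(\sum c_jz_j)=\sum c_j\tilde Tz_j$ for every convex combination of points $z_1,\dots,z_n$ on which $\tilde T$ is isometric. For $n=2$, this follows from strict convexity. For larger $n$, the case $n=2$ shows that $\tilde T$ is isometric on the points $(1-c_n)z_j+c_nz_n$, $j<n$, and induction applies to them.

Thus $\tilde T$ is affine on $\operatorname{conv}\Sigma$. Every vector in $\operatorname{span}\Sigma$ is a multiple of a difference of two points of $\operatorname{conv}\Sigma$. Therefore this affine mapping extends to a linear operator $\Lambda$ on $\overline{\operatorname{span}}\,\Sigma$ which satisfies the assumptions of Lemma 2.5. Since $y_0-y_1=\Lambda^n(I-\Lambda)y_{-n}$ for all $n$, we get $y_0=y_1$. Monotonicity gives $\|x_i-x_{i+1}\|\le\|y_0-y_1\|=0$.

*Case 2: there is a nonexpansive retraction $R:E\to C$.* We divide the argument into three steps.

*Step 1. A one-sided estimate.* For $s>0$, put $R_su=R(su)/s$ and $G_su=TR(su)/s$. Both mappings are nonexpansive on $E$ and fix $0$. By (2.2),

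$$\rho^2-2s\langle G_su,\xi_{i+1}\rangle\le\|Tx_i-TR(su)\|^2\le\|x_i-su\|^2=\rho^2-2s\langle u,\xi_i\rangle+o(s).$$

The same argument applies to $\|x_i-R(su)\|^2$. Hence, for $u\in E$,

$$\liminf_{s\downarrow0}\langle G_su,\xi_{i+1}\rangle\ge\langle u,\xi_i\rangle,\qquad\liminf_{s\downarrow0}\langle R_su,\xi_i\rangle\ge\langle u,\xi_i\rangle.\tag{2.3}$$

Sum the first inequality over consecutive indices and take the supremum over $\|u\|\le1$. It follows that $\|\xi_i+\dots+\xi_{i+l}\|$ is nondecreasing in $i$. Therefore $\|Jy_i+\dots+Jy_{i+l}\|$ does not depend on $i$.

If we prove $Jy_0=Jy_1$, the same monotonicity gives $\|\xi_i+\xi_{i+1}\|=2\rho$, and strict convexity of $E^*$ gives $\xi_i=\xi_{i+1}$. Passing to the ultrapower, we may thus assume that $x_i$ is defined for all $i\in\mathbb Z$, that (2.2) and (2.3) hold for all $i$, and that

$$\|\xi_i+\dots+\xi_{i+l}\|\ \text{ is independent of } i.\tag{2.4}$$

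Under these assumptions we must show that $\xi_0=\xi_1$.

*Step 2. A two-sided estimate.* Fix $v\in E$ and $m\ge1$. Put

$$\xi=\sum_{|i|\le m}\xi_i,\qquad h(u)=\|u\|\,\|\xi\|-\langle u,\xi\rangle.$$

Choose a unit vector $u_0$ with $h(u_0)=0$. Since $h\ge0$ and $h$ is Gâteaux differentiable at $u_0$, we have $h(u_0+\varepsilon v)=o(\varepsilon)$. By (2.4),

$$\sum_{|i|\le m}\big(\langle G_su,\xi_{i+1}\rangle-\langle u,\xi_i\rangle\big)\le h(u).$$

By (2.3), each summand has a nonnegative lower limit. Consequently,

$$\limsup_{s\downarrow0}\big|\langle G_su,\xi_{i+1}\rangle-\langle u,\xi_i\rangle\big|\le h(u)\quad(|i|\le m).\tag{2.5}$$

In the same way, $\limsup_{s\downarrow0}|\langle R_su-u,\xi_i\rangle|\le h(u)$. Define

$$v_m=\frac{R_s(u_0+\varepsilon v)-R_su_0}{\varepsilon},\qquad w_m=\frac{G_s(u_0+\varepsilon v)-G_su_0}{\varepsilon}.$$

Apply the last two estimates at $u_0$ and at $u_0+\varepsilon v$. Choosing first $\varepsilon>0$ and then $s>0$ small enough, we obtain

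$$|\langle v_m-v,\xi_i\rangle|\le\frac1m,\qquad|\langle w_m,\xi_{i+1}\rangle-\langle v,\xi_i\rangle|\le\frac1m\quad(|i|\le m).\tag{2.6}$$

Moreover, $v_m=(z-z')/(s\varepsilon)$ and $w_m=(Tz-Tz')/(s\varepsilon)$ for two points $z,z'\in C$. Hence

$$\|w_m\|\le\|v_m\|\le\|v\|,\qquad\langle v_m-w_m,Jv_m\rangle\ge\nu\|v_m-w_m\|^2.\tag{2.7}$$

*Step 3. The linear quotient.* Let $N=\bigcap_i\ker\xi_i$, and let $\pi:E\to X=E/N$ be the quotient mapping. By reflexivity, $X^*=N^\perp=\overline{\operatorname{span}}\{\xi_i\}$. This space is strictly convex, so $X$ is smooth.

Let $w$ be a weak cluster point of $\{w_m\}$. Then $\|w\|\le\|v\|$ and $\langle w,\xi_{i+1}\rangle=\langle v,\xi_i\rangle$ for all $i\in\mathbb Z$. These equations determine $\pi w$ as a linear function of $\pi v$. Thus $\Lambda\pi v=\pi w$ defines a linear operator on $X$ with

$$\|\Lambda\|\le1,\qquad\Lambda^*\xi_{i+1}=\xi_i.$$

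By (2.6), $\pi v_m\to\pi v$ and $\pi w_m\to\Lambda\pi v$ weakly in $X$.

Now let $v$ have least norm in its coset. Then $Jv\in N^\perp$, and $Jv$ is the value of the duality mapping of $X$ at $\pi v$. In particular, $\langle v_m,Jv\rangle\to\|v\|^2$. Since $\|v_m\|\le\|v\|$, we get $\|v_m\|\to\|v\|$. Testing against $v_m$ then gives $\|Jv_m+Jv\|\to2\|v\|$, and uniform convexity of $E^*$ yields $Jv_m\to Jv$. By (2.7),

$$\nu\|(I-\Lambda)\pi v\|^2\le\liminf_m\nu\|v_m-w_m\|^2\le\lim_m\langle v_m-w_m,Jv_m\rangle=\langle(I-\Lambda)\pi v,Jv\rangle.$$

Lemma 2.5 therefore applies to $\Lambda$. Finally,

$$\|\xi_1-\xi_0\|=\|(\Lambda^*)^n(I-\Lambda^*)\xi_{n+1}\|\le\rho\,\|\Lambda^n(I-\Lambda)\|\to0.$$

Hence $\xi_0=\xi_1$. □

## 3 Main results

**Theorem 3.1** *Let $E$ satisfy (1.1) with a constant $K>1/\sqrt2$, and let $Q_C$ be a sunny nonexpansive retraction of $E$ onto a closed convex set $C$. Let $A:C\to E$ be $\alpha$-inverse-strongly accretive, let $S:C\to C$ be a $\lambda$-strict pseudocontraction, and suppose that $F:=F(S)\cap\mathrm{BVI}(C,A)\ne\emptyset$. Let $f:C\to C$ be a contraction with constant $\kappa<1$, and let $\{e_n\}\subset E$ be bounded. Let $\alpha_n,\beta_n,\gamma_n\ge0$ have sum one, and assume that:*

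(a) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(b) *$\sum\gamma_n<\infty$;*

(c) *for some $c>0$ and all $n$, we have $\mu_n\in[c,1-c]$, $t_n\in[c,\lambda/K^2]$, $r_n\in[c,\alpha/K^2]$ and $S_{t_n}(C)\subset C$;*

(d) *$r_{n+1}-r_n\to0$, or $E$ is uniformly convex.*

*Then, for every $x_1\in C$, the sequence (1.2) converges strongly to the unique point $q=Q_Ff(q)$, where $Q_F$ is the sunny nonexpansive retraction of $C$ onto $F$.*

*Proof* Put $T=S_{\lambda/K^2}$ and $W_r=Q_C(I-rA)$ for $0<r\le\alpha/K^2$. By Lemma 2.1, these mappings are nonexpansive. Furthermore,

$$I-T=\frac{\lambda}{K^2}(I-S)\quad\text{is }K^2\text{-inverse-strongly accretive, and }K^2>\tfrac12.\tag{3.1}$$

We also have $S_{t_n}=(1-\theta_n)I+\theta_nT$, where $\theta_n=K^2t_n/\lambda\in(0,1]$.

Let $U_r=\frac12(S_{t_1}+W_r)$, a nonexpansive self-mapping of $C$. If $U_rx=x$ and $p\in F$, then

$$0=\langle x-U_rx,J(x-p)\rangle\ge\tfrac12t_1\lambda\|x-Sx\|^2.$$

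Hence $Sx=x$, and then $W_rx=x$. Thus $F(U_r)=F$. By Lemma 2.2, $Q_F$ exists, and the contraction $Q_Ff$ has a unique fixed point $q$. After a translation, we assume $q=0$.

Put $V_n=\mu_nS_{t_n}+(1-\mu_n)W_{r_n}$ and $M=\sup_n\|Q_Ce_n\|$. Since $V_n$ is nonexpansive and fixes $0$,

$$\|x_{n+1}\|\le\max\Big\{\|x_n\|,\frac{\|f(0)\|}{1-\kappa}\Big\}+M\gamma_n.$$

So $\{x_n\}$ is bounded, and

$$x_{n+1}-V_nx_n\to0,\qquad\|x_{n+1}\|\le\|x_n\|+o(1).\tag{3.2}$$

Suppose that $\rho:=\limsup\|x_n\|>0$. We first show that, for every subsequence,

$$\|x_{n_k}\|\to\rho\quad\Longrightarrow\quad\limsup_k\langle f(0),Jx_{n_k}\rangle\le0.\tag{3.3}$$

Take such a subsequence. By (3.2), $\|x_{n_k+i}\|\to\rho$ for each $i\le0$. Fix a free ultrafilter $\mathcal U$ and put $\tilde x_i=[x_{n_k+i}]$. Let $\bar\mu_i,\bar\theta_i,\bar r_i$ be the limits along $\mathcal U$ of the parameters with index $n_k+i$. For $i<0$, (3.2) gives

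$$\tilde x_{i+1}=\bar\mu_i\bar\theta_i\tilde T\tilde x_i+\bar\mu_i(1-\bar\theta_i)\tilde x_i+(1-\bar\mu_i)\tilde W_{\bar r_i}\tilde x_i.$$

The left side has norm $\rho$. The right side is a convex combination of vectors of norm at most $\rho$, and $\bar\mu_i\bar\theta_i>0$ by (c). Pairing with $J\tilde x_{i+1}$ gives $\langle\tilde T\tilde x_i,J\tilde x_{i+1}\rangle=\rho^2$. By smoothness, $J\tilde T\tilde x_i=J\tilde x_{i+1}$.

In view of (3.1), Lemma 2.6 applies in $\tilde E$. For $i<0$, it yields

$$\tilde T\tilde x_i=\tilde x_i,\qquad J\tilde x_i=J\tilde x_0,\qquad\tilde x_{i+1}=\bar\mu_i\tilde x_i+(1-\bar\mu_i)\tilde W_{\bar r_i}\tilde x_i.\tag{3.4}$$

Put $r=\bar r_{-1}$. We claim that $\tilde W_r\tilde x_{-1}=\tilde x_{-1}$. If $E$ is uniformly convex, then $J$ is injective on $\tilde E$, and the claim follows from (3.4). Otherwise, (d) gives $\bar r_i=r$ for all $i$. We then apply Lemma 2.4 to $\tilde W_r$ on $\{z\in\tilde C:\|z\|\le\rho\}$, starting at $\tilde x_{-n-1}$. This gives

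$$\|\tilde x_{-1}-\tilde W_r\tilde x_{-1}\|\le\frac{2\rho}{c\sqrt{\pi n}}$$

for every $n$, which proves the claim.

Thus $\tilde U_r\tilde x_{-1}=\tilde x_{-1}$. Since $Q_Ff(0)=0$, Lemma 2.2 and (3.4) give

$$\lim_{\mathcal U}\langle f(0),Jx_{n_k}\rangle=\lim_{\mathcal U}\langle f(0),Jx_{n_k-1}\rangle\le0.$$

As $\mathcal U$ was arbitrary, (3.3) follows.

By (3.3), there are $\rho'\in(\rho/2,\rho)$ and $n_0$ such that $n\ge n_0$ and $\|x_{n+1}\|>\rho'$ imply

$$\langle f(0),Jx_{n+1}\rangle\le(1-\kappa)\rho^2/4\le(1-\kappa)\rho'\|x_{n+1}\|.\tag{3.5}$$

On the other hand, pairing (1.2) with $Jx_{n+1}$ gives

$$\|x_{n+1}\|^2\le\big[(1-(1-\kappa)\alpha_n)\|x_n\|+M\gamma_n\big]\|x_{n+1}\|+\alpha_n\langle f(0),Jx_{n+1}\rangle.\tag{3.6}$$

Put $d_n=\max\{\|x_n\|-\rho',0\}$. For $n\ge n_0$, we have

$$d_{n+1}\le(1-(1-\kappa)\alpha_n)d_n+M\gamma_n.$$

Indeed, this is trivial if $d_{n+1}=0$, and otherwise it follows from (3.5) and (3.6). Lemma 2.3 gives $d_n\to0$, contrary to $\limsup d_n=\rho-\rho'>0$. Hence $x_n\to0$. □

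**Theorem 3.2** *Let $E\ne\{0\}$ be 2-uniformly smooth with best smooth constant $K$. The following are equivalent:*

(1) *The norm of $E$ is not induced by an inner product.*

(2) *The sequence (1.2) converges strongly for all $C,Q_C,A,S,f,\{e_n\},x_1$ as in Theorem 3.1, all constant parameters (1.3) with $S_t(C)\subset C$, and all $\alpha_n,\beta_n,\gamma_n\in(0,1)$ with sum one which satisfy (a) and (b).*

*Proof* Taking $x=0$ in (1.1) shows that $K^2\ge1/2$. If $K^2=1/2$, adding (1.1) for $y$ and $-y$ gives

$$\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2\|y\|^2.$$

Replacing $x,y$ by $x+y,x-y$ gives the opposite inequality, so the parallelogram law holds. Hence (1) implies $K>1/\sqrt2$, and (2) follows from Theorem 3.1.

Conversely, let $E$ be a Hilbert space. We use the phenomenon found by Suzuki [9]. Take $C=E$, $S=-I$ and $A=I$, so that $\lambda=1/2$, $\alpha=1$ and $F=\{0\}$. At the critical steps $t=1$ and $r=2$, the bracket in (1.2) equals $-x_n$. Let

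$$f\equiv u\ne0,\qquad e_n=0,\qquad\gamma_n=2^{-n-1},\qquad\alpha_{2j-1}=\frac3{8j},\qquad\alpha_{2j}=\frac1{8j}.$$

Then $x_{n+1}=\alpha_nu-\beta_nx_n$. This sequence is bounded, and

$$x_{2j+1}+\frac u2=\Big(1-\frac1{2j}\Big)\Big(x_{2j-1}+\frac u2\Big)+O(j^{-2}).$$

By Lemma 2.3, $x_{2j+1}\to-u/2$. Hence $x_{2j}\to u/2$, and (2) fails. □

Next, we show where the improvement ends.

**Theorem 3.3** *For every $K>1/\sqrt2$, there is a two-dimensional uniformly convex space $E$ with best smooth constant $K$ and the following properties. In each assertion, $C=E$, the mappings $S$ and $A$ are linear, $\lambda=1/2$, $\alpha=K^2$ and $F=\{0\}$.*

(1) *For suitable $S$ and $A$, the mapping $\mu S_t+(1-\mu)(I-rA)$ at the critical steps is neither strongly nonexpansive nor averaged, for any $\mu\in(0,1)$.*

(2) *Theorem 3.1 fails at the critical steps if the bracket in (1.2) is replaced by the composition $S_tQ_C(x_n-rAx_n)$.*

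(3) *There is $\theta_0>1$ such that, for every $\theta\in(1,\theta_0)$, the sequence (1.2) can be unbounded when one step is critical and the other is $\theta$ times critical. Either step may be the enlarged one. The weights $\mu_n$ alternate between two numbers in $(0,1)$, and $\alpha_n,\gamma_n$ are arbitrary subject to (a), (b) and $\beta_n>0$.*

*Proof* Put $\sigma=2K^2>1$, and let $|\cdot|$ be the Euclidean norm on $\mathbb R^2$.

*The space.* Let $N$ be the norm whose unit ball is half the Minkowski sum of the unit disc and $[-1,1]^2$. It is smooth, it satisfies $\|\xi\|_\infty\le N(\xi)\le|\xi|$, and $N(\xi)=|\xi_1|$ when $2|\xi_2|\le|\xi_1|$. Let $E$ be the plane whose dual norm is given by

$$\|\xi\|_*^2=\sigma^{-1}|\xi|^2+(1-\sigma^{-1})N(\xi)^2.$$

The dual norm is smooth. Hence $E$ is strictly convex and, being finite-dimensional, uniformly convex. We have $|x|\le\|x\|$, with equality on both axes, and $D=\operatorname{diag}(1,-1)$ is an isometry.

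The function $\frac12\|\cdot\|_*^2$ is $\sigma^{-1}$-strongly convex for the Euclidean norm. Its conjugate therefore has a $\sigma$-Lipschitz gradient, so

$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+\sigma|y|^2.$$

This proves (1.1). Since $J(0,b)=(0,b)$, it also proves

$$\|(a,b)\|^2\le\sigma a^2+b^2.\tag{3.7}$$

For $2|\xi_2|\le|\xi_1|$, we have $\|\xi\|_*^2=\xi_1^2+\xi_2^2/\sigma$. Hence

$$J(a,b)=(a,\sigma b)\quad\text{on }\ \Gamma=\{(a,b):2\sigma|b|\le|a|\}.\tag{3.8}$$

In particular, $\|(1,b)\|^2=1+\sigma b^2$ for small $b$. Thus $K$ is the best smooth constant.

*The mappings.* For $u=(a,b)$ with $b\ne0$, strict convexity gives

$$\langle(0,b),Ju\rangle=\tfrac14\langle u-Du,Ju-JDu\rangle>0.$$

By compactness, there is $L\in(0,1)$ such that $\langle(0,b),Ju\rangle\ge\sigma L\|u\|^2$ outside $\Gamma$. For $s\ge0$, define the linear mapping

$$B(a,b)=\big(-\sigma s(2-L)h,\ 2sa+Lh\big),\qquad h=b-sa.$$

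We claim that, for all sufficiently small $s>0$,

$$\langle Bu,Ju\rangle-\frac\sigma2\|Bu\|^2\ge0\quad\forall u\in E.\tag{3.9}$$

For $s=0$, the left side is at least $\frac\sigma2L^2\|u\|^2$ outside $\Gamma$. It therefore stays nonnegative there for small $s$. On $\Gamma$, (3.8) gives

$$\langle Bu,Ju\rangle=\sigma(2s^2a^2+2Lsah+Lh^2).$$

By (3.7), the left side of (3.9) is then at least

$$\frac\sigma2(2-L)\big(L-\sigma^3s^2(2-L)\big)h^2.$$

This is nonnegative when $2\sigma^3s^2\le L$, and the claim follows.

Fix such an $s>0$, and put $\varepsilon=\sigma s^2(2-L)\in(0,L)$. Direct calculation gives

$$\det B=2\varepsilon,\qquad\delta:=\det(I-B)=1-L+\varepsilon\in(0,1),\qquad(I-B)(1,s)=(1,-s).$$

By (3.9), both $B$ and $B'=DBD$ are $K^2$-inverse-strongly accretive. Thus $S=I-\sigma B$ is a $\frac12$-strict pseudocontraction with $F(S)=\{0\}$. Its critical step is $t=1/\sigma$, for which $S_t=I-B$. For $A=B$ or $A=B'$, the critical step is $r=1$.

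*Proof of (1).* Take $A=B$. The mapping in question is then $I-B$. It fixes $0$ and moves $(1,s)$ to a different point of the same norm. This is impossible for a strongly nonexpansive mapping, and also for an averaged mapping in a strictly convex space.

*Proof of (2).* Take $A=B'$ and $v=(1,-s)$. Then $(I-B)(I-B')v=v$. With $f\equiv v$ and $e_n=x_1=v$, the modified iteration is constantly equal to $v\notin F$.

*Proof of (3).* Take $A=B'$, $r=1$ and $t=\theta/\sigma$. Consider the quadratic polynomial

$$p(\theta)=\det\big(I-(I-B')(I-\theta B)\big)=\det\big(B'+\theta(I-B')B\big).$$

Its constant term is $2\varepsilon$ and its leading coefficient is $2\varepsilon\delta$. Also $p(1)=0$, because $(I-B')(I-B)$ fixes $(1,s)$. Therefore

$$p(\theta)=2\varepsilon(\theta-1)(\delta\theta-1)<0\quad\text{for }1<\theta<\theta_0:=1/\delta.$$

Fix such a $\theta$, and put $V_\mu=\mu(I-\theta B)+(1-\mu)(I-B')$. By continuity, $\det(I-V_\eta V_{1-\eta})<0$ for some $\eta\in(0,1)$. Thus $V_\eta V_{1-\eta}$ has a real eigenvalue $\omega>1$.

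Let $x_1$ be a corresponding eigenvector, and take $f=0$ and $e_n=0$. Let $\mu_n=1-\eta$ for odd $n$ and $\mu_n=\eta$ for even $n$. Then

$$x_{2j+1}=\omega^j\Big(\prod_{n=1}^{2j}\beta_n\Big)x_1,$$

which is unbounded because $\beta_n\to1$. Conjugating by $D$ and interchanging the two weights gives the case $t=1/\sigma$, $r=\theta$. □

**Remark 3.4** Theorem 3.3(3) shows that both upper bounds on the steps in Theorem 3.1 are optimal for every $K>1/\sqrt2$. The example uses variable weights. We make no claim about steps beyond the critical ones when $\mu$ is constant.

**Remark 3.5** In $L^p[0,1]$, $2\le p<\infty$, the best smooth constant is $\sqrt{(p-1)/2}$. Among these spaces, which are the examples named in [1], condition (1.5) can be deleted on the whole range (1.3) exactly when $p>2$.

## 4 Applications

Throughout this section, $E$ is a 2-uniformly smooth space which is not a Hilbert space, and $K$ is its best smooth constant. We assume that the closed convex set $C$ is a nonexpansive retract of $E$, or that $E$ is uniformly convex. The mapping $S:C\to C$ is a $\lambda$-strict pseudocontraction with a fixed point. The steps $t_n\in[0,\lambda/K^2]$ satisfy $S_{t_n}(C)\subset C$.

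First, we remove the factor $\lambda-K^2t_n$ from the step size condition of Song and Wang [13].

**Theorem 4.1** *Under the assumptions of this section, let $\inf t_n>0$, let $f:C\to C$ be a contraction, and let $\{\alpha_n\}\subset[0,1]$ satisfy (1.4). Then, for every $x_1\in C$, the sequence*

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S_{t_n}x_n$$

*converges strongly to the point $q=Q_{F(S)}f(q)$.*

*Proof* Repeat the proof of Theorem 3.1 with $\mu_n=1$, $\gamma_n=0$, $F=F(S)$, and $S_{t_1}$ in place of $U_r$. Lemma 2.6 applies under either assumption on $E$ and $C$. It gives $\tilde T\tilde x_{-1}=\tilde x_{-1}$ and $J\tilde x_{-1}=J\tilde x_0$, so Lemma 2.2 yields (3.3) directly. The mappings $W_r$ and $Q_C$ do not occur, and the rest of the proof is unchanged. □

The same factor can be removed from Zhou's condition [14] for the Mann iteration.

**Theorem 4.2** *Under the assumptions of this section, let $\sum t_n=\infty$, $x_1\in C$ and $x_{n+1}=S_{t_n}x_n$. Then $\|x_n-Sx_n\|\to0$. If $E$ is uniformly convex, then $\{x_n\}$ converges weakly to a fixed point of $S$.*

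*Proof* We may assume $S0=0$. With $T=S_{\lambda/K^2}$ and $\theta_n=K^2t_n/\lambda$, we have $x_{n+1}=(1-\theta_n)x_n+\theta_nTx_n$. The numbers $g_n=\|x_n-Tx_n\|$ are nonincreasing, since

$$g_{n+1}\le\|x_{n+1}-Tx_n\|+\|x_n-x_{n+1}\|=g_n.$$

By Lemma 2.1,

$$\|x_{n+1}\|^2\le\|x_n\|^2-2K^2\theta_n(1-\theta_n)g_n^2.$$

Suppose that $\lim g_n>0$. Then $\sum\theta_n(1-\theta_n)<\infty$, so the terms $\theta_n<1/2$ have a finite sum. Hence the indices $m_1<m_2<\cdots$ with $\theta_{m_k}\ge1/2$ form an infinite sequence, and $\theta_{m_k}\to1$.

The points $y_k=x_{m_k}$ therefore satisfy $y_{k+1}-Ty_k\to0$, and their norms converge. Lemma 2.6 applies to the points $[y_{k+i}]$, $i\le0$, of an ultrapower. It gives $\lim_{\mathcal U}\|y_{k-1}-Ty_{k-1}\|=0$, a contradiction. Thus $g_n\to0$.

Now let $E$ be uniformly convex. By Browder's demiclosedness principle [25], every weak cluster point of $\{x_n\}$ belongs to $F(S)$. We use the following result of Reich [26]. In a uniformly convex space with Fréchet differentiable norm, let $x_{n+1}=T_nx_n$, where the $T_n$ are nonexpansive self-mappings of $C$. Then $\lim\langle x_n,J(p-p')\rangle$ exists for all common fixed points $p,p'$ of the $T_n$. Applied to two weak cluster points, this gives $\|p-p'\|^2=0$. Hence $\{x_n\}$ converges weakly. □

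**Remark 4.3** Both theorems fail in every nonzero Hilbert space. Take $S=-I$ and $t_n=1$. For Theorem 4.1, use $f$ and $\{\alpha_n\}$ from the proof of Theorem 3.2. For Theorem 4.2, take any $x_1\ne0$.
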